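\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand\fX{\mathfrak{X}}
\newcommand\T{\top}
\newcommand\f{\mathbf f}
\newcommand\bu{\mathbf u}
\newcommand\bv{\mathbf v}
\newcommand\A{\mathbf A}
\newcommand\B{\mathbf B}
\newcommand\E{\mathbf E}
\newcommand\bH{\mathbf H}
\newcommand\I{\mathbf I}
\newcommand\K{\mathbf K}
\newcommand\M{\mathbf M}
\newcommand\Z{\mathbf Z}
\newcommand\tr{\mathrm{tr}}
\newcommand\diag{\mathrm{diag}}

\title{A direct proof of the deletion rule for E-optimal experimental designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the necessary condition of Harman and Rosa
[Removal of the points that do not support an E-optimal experimental design,
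arXiv:1808.00731] for the support points of E-optimal designs. If a point
violates the condition, one explicit exchange of weight improves every design
that uses this point. The argument needs neither the Equivalence theorem nor any
other separation result, and it yields a sharper condition.
\end{abstract}

\section{Introduction}

We work in the approximate theory of optimal design (see \cite{puk}). Each point
$x$ of a finite design space $\fX$ carries a nonnegative definite $m\times m$
matrix $\bH(x)$; in linear regression with regressors $\f(x)$, this matrix is
$\f(x)\f^\T(x)$. A design is a probability measure $\xi$ on $\fX$, with the
information matrix
$$
\M(\xi)=\sum_{x\in\fX}\xi(x)\bH(x).
$$
A point $x$ supports $\xi$ if $\xi(x)>0$, and $\delta_x$ is the design
concentrated at $x$. We write $\lambda_1(\A)\le\ldots\le\lambda_m(\A)$ for the
eigenvalues of a symmetric matrix $\A$, and $\A\succ\B$ (or $\A\succeq\B$) if
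$\A-\B$ is positive (or nonnegative) definite. A design is $E$-optimal if it
maximizes $\lambda_1(\M(\xi))$.

A deletion rule uses a known design to recognize points that support no optimal
design, so that the optimization can continue on a smaller space. Such rules were
given by \cite{HarmanPronzato} for $D$-optimality, by \cite{Pronzato13} for the
differentiable criteria of Kiefer, and by \cite{PronzatoSagnol} and
\cite{SagnolPronzato} for $c$- and $A$-optimality. The rule for the
nondifferentiable criterion of $E$-optimality is Theorem~1 of
\cite{HarmanRosa19}. More recently, \cite{HendrychEA} used semidefinite duality
to fix variables in the integer version of the $E$-optimal problem.

The only earlier proof of the Harman--Rosa theorem that we know is the original
one. It starts from the necessity part of the Equivalence theorem
(\cite{puk}, Theorem~7.21), which rests on convex separation and supplies an
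optimal dual matrix $\E$. It then shows that $\tr(\bH(x)\E)$ equals the optimal
value at every support point of an optimal design. Finally, it eliminates the
unknown $\E$ by trace estimates and an inequality for the Frobenius norm. In this
paper, we replace these three steps by the construction of a better design. The
only tool is the spectral decomposition of a symmetric matrix.

Two ingredients are kept from \cite{HarmanRosa19}: the bound \eqref{eBound} below,
and the expression of the test function as a trace. The idea of replacing a point
by a mixture with a larger information matrix is classical. It underlies the
reduction to the extreme points of the Elfving set (\cite{puk}, Theorem~8.5) and
complete class results such as those of \cite{YangStufken}. Our exchange differs
in that it may add more weight than it removes. Among related approaches,
\cite{HarmanRosa25} derive a deletion rule for exact $D$-optimal designs from
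exchanges of single trials, and \cite{HerzetEA} screen variables in
$\ell_1$-penalized problems without first locating the dual solution.

\section{Necessary condition by an exchange of weight}

Theorem~1 of \cite{HarmanRosa19} is the following statement with the middle term
of \eqref{eMain} omitted.

\begin{theorem}\label{tMain}
Let $\xi$ be a design such that $\M=\M(\xi)$ is nonsingular. Let
$\bu_1,\ldots,\bu_m$ be orthonormal eigenvectors of $\M$ for the eigenvalues
$\lambda_i=\lambda_i(\M)$. Given unit eigenvectors $\bv_1,\ldots,\bv_s$ of $\M$
and nonnegative numbers $\alpha_1,\ldots,\alpha_s$ with sum $1$, put
$$
\Z=\sum_{j=1}^s\alpha_j\bv_j\bv_j^\T,\qquad h=\max_{x\in\fX}\tr(\bH(x)\Z).
$$
Then $h\ge\lambda_1$, and equality implies that $\xi$ is $E$-optimal. For
$h>\lambda_1$ and $0\le y<\lambda_1/(h-\lambda_1)$, define
$$
g_h(x,y)=\sum_{i=1}^m\frac{\bu_i^\T\bH(x)\bu_i}{(\lambda_i-h)y+\lambda_1},
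\qquad
\tilde g_h(x,y)=\sum_{i=1}^m\frac{\bu_i^\T\bH(x)\bu_i}{(\lambda_i-h)y+\lambda_i}.
$$
For all such $y$, every support point $x$ of every $E$-optimal design satisfies
\begin{equation}\label{eMain}
g_h(x,y)\ge\tilde g_h(x,y)\ge1.
\end{equation}
\end{theorem}

\begin{proof}
The first two claims hold because every design $\eta$ satisfies
\begin{equation}\label{eBound}
\lambda_1(\M(\eta))\le\sum_{j=1}^s\alpha_j\bv_j^\T\M(\eta)\bv_j
=\sum_{x\in\fX}\eta(x)\tr(\bH(x)\Z)\le h.
\end{equation}
All the denominators are at least $\lambda_1-(h-\lambda_1)y>0$, so
$\lambda_i\ge\lambda_1$ gives $g_h\ge\tilde g_h$.

Suppose that $\tilde g_h(x,y)<1$. In the basis $\bu_1,\ldots,\bu_m$, the matrix
$\K=(1+y)\M-yh\I$ is diagonal, with the denominators of $\tilde g_h$ as its
entries. Hence $\tilde g_h(x,y)$ is the trace of the nonnegative definite matrix
$\K^{-1/2}\bH(x)\K^{-1/2}$, whose eigenvalues are therefore less than $1$. That
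is, $\K\succ\bH(x)$.

Let $\eta$ be any design with $w=\eta(x)>0$. Then
\begin{equation}\label{eExchange}
\eta'=\frac{\eta-w\delta_x+w(1+y)\xi}{1+wy}
\end{equation}
is also a design, and by \eqref{eBound},
$$
\M(\eta')=\frac{\M(\eta)+wyh\I+w(\K-\bH(x))}{1+wy}
\succ\frac{\M(\eta)+wyh\I}{1+wy}
\succeq\lambda_1(\M(\eta))\,\I.
$$
Thus $\eta$ is not $E$-optimal.
\end{proof}

The proof explains the parameter $y$. Each unit of weight taken from $x$ is
replaced by $1+y$ units of $\xi$. The inequality $\K\succ\bH(x)$ says that the
information gained exceeds $yh\I$. This pays for the $y$ additional units,
because no design has a criterion value above $h$.

Finiteness of $\fX$ was not used. The proof holds word for word for finitely
supported designs on any set on which $\tr(\bH(x)\Z)$ is bounded, with $h$ defined
as the supremum. This covers the extension to compact spaces stated by
\cite{HarmanRosa19}. Moreover, $\Z$ enters only through \eqref{eBound}, so
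\eqref{eMain} is valid for any upper bound $h>\lambda_1$ on the optimal value.

The function $\tilde g_h$ costs no more to evaluate than $g_h$. It is also convex
in $y$, being a nonnegative combination of reciprocals of positive affine
functions. It can therefore take the place of $g_h$ in the deletion method, and
it removes every point that $g_h$ removes.

\section{Example}

The following example illustrates the exchange \eqref{eExchange} and shows that,
for a given $\xi$, the function $\tilde g_h$ can remove more points than $g_h$.

\begin{example}
Let $\fX=\{1,2,3\}$ and $\bH(x)=\f(x)\f^\T(x)$, where
$$
\f(1)=(1,2)^\T,\qquad \f(2)=(1,-2)^\T,\qquad \f(3)=(0,4)^\T.
$$
All three regressors are extreme points of the Elfving set, that is, of the convex
hull of the vectors $\pm\f(x)$. For the uniform design $\xi$, we have
$\M=\diag(2/3,8)$. The available matrices $\Z$ are $\diag(\alpha,1-\alpha)$ with
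$\alpha\in[0,1]$, and they give $h=\max\{4-3\alpha,16(1-\alpha)\}\ge1$. Every
permitted $y$ is thus less than $2$, and
$$
g_h(3,y)=\frac{16}{(8-h)y+2/3}>\frac{16}{14+2/3}=\frac{12}{11}.
$$
Hence no choice of $\Z$ and $y$ allows $g_h$ to remove the point $3$. On the other
hand, $\alpha=1$ and $y=3/2$ give $h=1$ and $\tilde g_h(3,y)=32/37<1$, so this
point supports no $E$-optimal design. For instance, the exchange
\eqref{eExchange} turns $\eta=\xi$ into the design with weights
$(11/27,11/27,5/27)$, which raises the smallest eigenvalue from $2/3$ to $22/27$.
\end{example}

\end{document}
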